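# ON THE ALMOST SURE RATE OF STOCHASTIC CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex function $F+G$ is to be minimized over $\mathbb R^d$ from $n$ noisy gradients of $F$. The worst-case error is of order $1/\sqrt n$. However, the worst problem changes with $n$, whereas a user follows one trajectory on one problem. This paper determines the rates that can be reached along such a trajectory. We build a restarted stochastic FISTA that has the accelerated minimax rate at every $n$, and whose error is almost surely $o(1/\sqrt n)$ on every problem. In particular, there is no iterated logarithm. Outside a set of times of small logarithmic density, the error is even below $n^{-1/2}\exp(-c\sqrt{(\log n)/d})$. No algorithm improves on either statement, except for the value of $c$. In infinite dimension both statements fail, and the factor $\sqrt{\log\log n}$ is unavoidable.

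**Index Terms**— Stochastic optimization, FISTA, almost sure rates, lower bounds

## 1. INTRODUCTION

Regularized learning and estimation tasks commonly take the form

$$\min_{x\in\mathsf X}\ H(x):=F(x)+G(x), \tag{1}$$

where $\mathsf X=\mathbb R^d$, $F$ is a convex cost, and $G$ is a known member of the class $\Gamma_0(\mathsf X)$ of proper, closed, convex functions. We write $\operatorname{prox}_{\gamma G}(x)$ for the minimizer of $\gamma G+\frac12\|\cdot-x\|^2$. With exact Lipschitz gradients of $F$, FISTA [2, 3] has the optimal worst-case error $\mathcal O(1/n^2)$. Yet, for a suitable momentum, its error on each fixed problem is $o(1/n^2)$ [4].

If only unbiased estimates $g(\xi,\cdot)$ of the gradient are available, the iteration becomes the stochastic FISTA

$$u_{t+1}=\operatorname{prox}_{\gamma G}\big(v_t-\gamma g(\xi_{t+1},v_t)\big), \tag{2}$$

$$v_{t+1}=u_{t+1}+\frac{t}{t+3}(u_{t+1}-u_t),\qquad v_0=u_0. \tag{3}$$

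Salim and Hachem [1] studied this method with steps $\gamma_n$ and momentum $n/(n+r)$. They showed that the acceleration persists in the first iterations. With decreasing steps, they obtained the rate $\log(n)/\sqrt n$ in expectation. They also proved the almost sure (a.s.) rate $\mathcal O(1/(n^2\gamma_n))$ when $r>3$ and $\sum n^2\gamma_n^2<\infty$, a condition that stops short of $\sqrt{\log(n)/n}$.

This raises the question of which rate an algorithm can sustain along one trajectory, and whether it can do so while keeping the fast start. The law of the iterated logarithm suggests $\sqrt{\log\log(n)/n}$. One obtains this rate by rerunning a minimax method with doubling budgets and summable failure probabilities. We show that it is the right answer in infinite dimension, and the wrong answer in every finite dimension.

- One algorithm has the rate $\mathcal O(1/n^2+\sigma/\sqrt n)$ uniformly in time, where $\sigma$ is the noise level. Its error is a.s. $o(1/\sqrt n)$ (theorem 1).
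- At most times, on a logarithmic scale, the same algorithm gains a further factor $\exp(-c\sqrt{(\log n)/d})$, which is smaller than any negative power of $\log n$ (theorem 2).
- Both results are sharp, including the dependence of the exponent on $d$ (theorem 6). Neither holds in $\ell^2$ (theorem 7).

The upper bounds rest on the fact that a fixed problem cannot be hard at all accuracies. A point with a small subgradient has a large error only if it is far from the next sublevel set of $H$. Nested subsets of a ball of $\mathbb R^d$ can be far apart only finitely many times, so almost all large fluctuations of the noise are harmless. Moreover, a center of gravity has to be moved only $\mathcal O(d\log(1/\delta))$ times to stay within distance $\delta$ of the successive sublevel sets. Each move spoils $\mathcal O(\log(1/\delta))$ scales of accuracy. Comparing $d\log^2(1/\delta)$ with the number $\log n$ of scales gives the exponent.

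The minimax rate is due to [5, 6]. Almost sure rates close to $1/\sqrt n$, but slower, are proved for stochastic gradient and momentum methods in [7, 8]; see also [9]. The closest work is that of Hinder and Jiang [10]. For finite-dimensional Lipschitz problems with bounded stochastic gradients, they give a parameter-free method whose output after $n$ evaluations obeys an $o(1/\sqrt n)$ error bound. Their proof uses an error bound condition. Such a condition controls the distance to the minimizers, which may vanish more slowly than $1/\sqrt{\log\log n}$, so it does not by itself absorb a union bound over time. To our knowledge, the almost sure and time-uniform statements below are new, as is the exponent $\sqrt{(\log n)/d}$.

Several tools are borrowed. The restarts follow [11], and the majority vote comes from [6]. Proximal subproblems with growing regularization appear in [13], and are combined with the vote in [12]. Ignoring moves below the noise level is in the spirit of [14]. The center of gravity method goes back to [15]. Randomizing over a nested family to obtain a single hard problem is classical [17].

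## 2. CONVERGENCE RATES

Let $(\xi_n)$ be i.i.d. copies of a random variable $\xi$. At its $n$-th call, an algorithm chooses a query point from its random seed and the earlier answers. It receives $g(\xi_n,\cdot)$ at that point, and then reports a point $x_n$. Only oracle calls are counted.

**Assumption 1.** The function $F:\mathsf X\to\mathbb R$ is convex and $G\in\Gamma_0(\mathsf X)$. The domain of $G$ lies in a closed ball $B$ with center $x_0$ and diameter $D>0$.

**Assumption 2.** The map $g$ is measurable. There is $\sigma>0$ such that, for all $x$, we have $F'(x):=\mathbb E\,g(\xi,x)\in\partial F(x)$ and $\mathbb E\|g(\xi,x)-F'(x)\|^2\le\sigma^2$.

**Assumption 3.** There is $L\ge0$ such that, for all $x,y$,

$$F(y)\le F(x)+\langle F'(x),y-x\rangle+\tfrac L2\|y-x\|^2+\sigma\|y-x\|.$$

Assumption 3 holds if $\nabla F$ is $L$-Lipschitz. It also holds with $L=0$ if $F$ is $\sigma/2$-Lipschitz, so nonsmooth costs are covered. Let $x_\star$ be a minimizer of $H$, and set

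$$h=H-H(x_\star),\qquad r_n=\frac{LD^2}{n^2}+\frac{\sigma D}{\sqrt n}.$$

The letter $C$ denotes absolute constants, and $C_d$ denotes constants that depend only on $d$.

The algorithm has a parameter $\eta\in(0,1/2]$. Put $\kappa=\lceil\log_2(2/\eta)\rceil$ and, for integers $j$ and $l$,

$$\varepsilon_j=2^{-j}(LD^2+\sigma D),\qquad \rho_l=4^{-l}D,\qquad \mu_{j,l}=\frac{8^l\varepsilon_j}{D^2},\qquad P_{j,l}=\operatorname{prox}_{H/\mu_{j,l}}.$$

A *run with parameters* $(\rho,m)$ consists of $m$ iterations of (2)–(3) with fresh samples and the step $\gamma=\min\{1/(2L),\ \rho/(\sigma m^{3/2})\}$. Two subroutines estimate $P_{j,l}(z)$ for $z\in B$ and $l\ge1$.

**Solve$_{j,l}(z)$.** Let $\mu=\mu_{j,l}$ and replace $G$ by $G+\frac\mu2\|\cdot-z\|^2$. Starting from $z$, perform $l+1$ consecutive runs, each started at the output of the previous one. Run $i=0,\dots,l$ has parameters

$$\rho=\rho_i,\qquad m=\Big\lceil 16\sqrt{L/\mu}+l\,\Big(\frac{384\,\sigma}{\mu\rho_i}\Big)^2\Big\rceil. \tag{4}$$

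Return the last iterate.

**Vote$_{j,l}(z)$.** Call Solve$_{j,l}(z)$ independently $l^2+\kappa$ times. Return the first output that has more than half of the outputs within distance $2\rho_l$. If there is none, return the first output.

**The algorithm.** Let $X_0$ be the output of a run with parameters $(D,1)$ started at $x_0$. The epochs $j\ge1$ are grouped into blocks $2^b\le j<2^{b+1}$. At the start of block $b$, set

$$K=B,\qquad k=\max\Big\{1,\Big\lfloor\tfrac1{16}\sqrt{\eta2^b/d}\Big\rfloor\Big\}.$$

Epoch $j$ has three steps.

1. Let $c_j$ be the center of gravity of $K$, and let $\hat q=\mathrm{Vote}_{j,2k}(c_j)$. If $\|c_j-\hat q\|>3\rho_k$, make a *cut*: replace $K$ by $\{x\in K:\langle c_j-\hat q,\,c_j-x\rangle\ge0\}$.
2. Set $z_0=c_j$. At stage $l=1,\dots,j$, let $\hat p_l=\mathrm{Vote}_{j,l}(z_{l-1})$. Set $z_l=z_{l-1}$ if $\|\hat p_l-z_{l-1}\|\le4\rho_l$, and $z_l=\hat p_l$ otherwise.
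3. Set $X_j=\mathrm{Solve}_{j,j+1}(z_j)$.

The number $n_j$ of calls made up to the completion of $X_j$ is deterministic, and $n_0=1$. The algorithm reports $x_n=X_j$ for $n_j\le n<n_{j+1}$.

**Theorem 1.** Under assumptions 1–3:

(i) $\mathbb E\,h(x_n)\le C\kappa^2r_n$ for every $n\ge1$.

(ii) $\mathbb E\big[\sup_{n\ge1}h(x_n)/r_n\big]\le C_d\,\kappa^2$.

(iii) $\sqrt n\,h(x_n)\to0$, a.s. and in $L^1$.

For fixed $\eta$, part (i) is the dimension-free minimax bound, including its accelerated first phase. Part (ii) extends the bound to any data-dependent stopping rule, at no cost in $n$. The proof uses only that $c_j\in B$. Theorem 1 therefore remains true if step 1 is skipped and $c_j=x_0$.

The upper and lower *logarithmic densities* of a set $A\subset\mathbb N$ are the upper and lower limits of $(\log N)^{-1}\sum_{n\in A,\,n\le N}1/n$.

**Theorem 2.** Under assumptions 1–3, almost surely,

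$$h(x_n)\le\frac1{\sqrt n}\exp\Big(-\frac1{40}\sqrt{\frac{\eta\log n}{d}}\Big) \tag{5}$$

for all $n$ outside a set of upper logarithmic density at most $\eta$.

This statement is asymptotic. The gain matters only when $\log n$ is large compared with $d/\eta$.

## 3. DERIVATION OF THE CONVERGENCE RATES

We prove theorems 1 and 2 here. The starting point is the constant-step bound of [1], adapted to assumption 3. Its proof is in appendix 5.1.

**Lemma 3.** Let assumptions 2–3 hold with $F$ convex. Let $\tilde G\in\Gamma_0(\mathsf X)$, and let $p$ minimize $\Phi=F+\tilde G$. Apply (2)–(3) to $\tilde G$ with $\gamma\le1/(2L)$, from a point $u_0$ that is independent of the samples and satisfies $\mathbb E\|u_0-p\|^2\le\rho^2$. Then

$$\mathbb E\,\Phi(u_m)-\Phi(p)\le\frac{2\rho^2}{\gamma m^2}+4\gamma\sigma^2m. \tag{6}$$

For a run with parameters $(\rho,m)$, the right-hand side is at most $4L\rho^2/m^2+6\sigma\rho/\sqrt m$.

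In particular, $\mathbb E\,h(X_0)\le6\varepsilon_0$.

### 3.1. Accuracy and cost of the subroutines

All estimates in this subsection are conditional on the history before the subroutine is called. Let $\mu=\mu_{j,l}$, $\Phi=H+\frac\mu2\|\cdot-z\|^2$ and $p=P_{j,l}(z)$. Since $z,p\in B$, we have $\|z-p\|\le\rho_0$.

Suppose that run $i$ starts at mean squared distance at most $\rho_i^2$ from $p$. By (4) and lemma 3, it ends with an expected gap at most $\mu\rho_i^2/32$. By strong convexity, the new mean squared distance is at most $\rho_i^2/16=\rho_{i+1}^2$. By induction, the output $x$ of Solve satisfies

$$\mathbb E\,\Phi(x)-\Phi(p)\le2^{-l}\varepsilon_j,\qquad \mathbb P(\|x-p\|>\rho_l)\le1/16. \tag{7}$$

Say that Vote *succeeds* if its output is within $3\rho_l$ of $p$. Suppose that more than half of its $R=l^2+\kappa$ candidates are within $\rho_l$ of $p$. Each of these is eligible. Any eligible candidate is within $2\rho_l$ of one of them, because two majorities intersect. So Vote succeeds in this case, and

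$$\mathbb P(\mathrm{Vote}_{j,l}\text{ fails})\le2^R16^{-R/2}\le\frac\eta2\,2^{-l^2}. \tag{8}$$

Next, put $N_j=\sqrt{LD^2/\varepsilon_j}+\sigma^2D^2/\varepsilon_j^2$. Then $N_j\ge2^{j/2}/4$ and $N_{j+1}\ge\sqrt2N_j$. By (4), Vote$_{j,l}$ makes at most $C\kappa l^3(1+2^{-l}N_j)$ calls. Since $k\le j$, epoch $j$ costs at most $C\kappa(j^4+N_j)$, and so $n_j\le C\kappa N_j$. Considering the larger of the two terms of $N_{j+1}$, we get

$$\varepsilon_j\le C\kappa^2r_n\qquad\text{for }1\le n<n_{j+1}. \tag{9}$$

We also need the exact growth of $n_j$ for fixed $L,\sigma,D,\eta,d$. In Solve$_{j,l}$, the second terms in (4) add up to $a_l4^j$, where $a_l=\mathcal O(l4^{-l})$ does not depend on $j$. All other contributions to epoch $j$ are $\mathcal O(2^{j/2})$. The levels $2k$ and $j+1$ used in steps 1 and 3 tend to infinity. Hence

$$n_j\sim a\,4^j\quad\text{for some }a>0. \tag{10}$$

### 3.2. One epoch

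Fix $j\ge1$ and write $\mu_l=\mu_{j,l}$. For $1\le l\le j+1$, define

$$p_l=P_{j,l}(z_{l-1}),\qquad g_l=\mu_l(z_{l-1}-p_l)\in\partial H(p_l),\qquad V_l=\min_x\Big\{h(x)+\frac{\mu_l}2\|x-z_{l-1}\|^2\Big\}.$$

Set $U_j=V_{j+1}/\varepsilon_j$. By (7), applied to step 3,

$$h(X_j)\le(U_j+W_j)\,\varepsilon_j,\qquad\text{where }W_j\ge0\text{ and }\mathbb E\,W_j\le2^{-j}. \tag{11}$$

Let $\Lambda_j$ be the last stage of step 2 at which Vote fails, with $\Lambda_j=0$ if there is none. By (8), conditionally on the earlier epochs,

$$\mathbb P(\Lambda_j=l)\le\tfrac\eta2\,2^{-l^2}\qquad(l\ge1). \tag{12}$$

Every exponential moment of $\Lambda_j$ is therefore bounded uniformly in $j$ and $\eta$.

**Lemma 4.** Let $0\le\Lambda\le j$, and suppose that stages $\Lambda+1,\dots,j$ succeed. Then $U_j\le200\cdot8^\Lambda$. Moreover, for $\Lambda<l\le j$,

$$U_j\le\frac{h(p_l)}{\varepsilon_j}+392\cdot2^{-l},\qquad D\|g_l\|\le\big(8^{\Lambda+1}+56\cdot2^l\big)\varepsilon_j. \tag{13}$$

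*Proof.* If stage $l$ succeeds, then $\|z_l-p_l\|\le7\rho_l$, whether or not $z_l$ moves. Testing the definition of $V_{l+1}$ at $p_l$ gives

$$V_{l+1}\le h(p_l)+\tfrac{49}2\mu_{l+1}\rho_l^2=h(p_l)+196\cdot2^{-l}\varepsilon_j.$$

Since $h(p_l)\le V_l$, summation yields the first inequality in (13). Testing at $x_\star$ gives $V_{\Lambda+1}\le4\cdot8^\Lambda\varepsilon_j$. The bound $U_j\le200\cdot8^\Lambda$ follows directly if $\Lambda=j$, and by taking $l=\Lambda+1$ otherwise.

For the second inequality, put $w=\mu_{l+1}(z_l-p_l)$, so that $\mu_{l+1}(p_{l+1}-p_l)=w-g_{l+1}$. Monotonicity of $\partial H$ gives $\langle g_{l+1}-g_l,\,w-g_{l+1}\rangle\ge0$. Thus $g_{l+1}$ lies in the ball with diameter $[g_l,w]$, and $\|g_{l+1}\|\le\|g_l\|+\|w\|$. At a successful stage, $D\|w\|\le56\cdot2^l\varepsilon_j$. It remains to sum, starting from $D\|g_{\Lambda+1}\|\le\mu_{\Lambda+1}D^2=8^{\Lambda+1}\varepsilon_j$. ∎

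### 3.3. Proof of theorem 1

Lemma 4, (11) and (12) give $\mathbb E\,h(X_j)\le C\varepsilon_j$. Together with (9), this proves (i).

The dimension enters through the next lemma. For $i\in\mathbb Z$, the set $S_i=\{h\le\varepsilon_i\}$ is a nonempty compact subset of $B$. Define the deterministic numbers

$$\omega_i=\frac1D\max_{x\in S_{i-1}}\operatorname{dist}(x,S_{i+1})\in[0,1].$$

**Lemma 5.** We have $\sum_{i\in\mathbb Z}\omega_i^{d+1}\le(d+1)2^{d+1}$. Furthermore, if $\varepsilon_i<h(p)\le\varepsilon_{i-1}$ and $w\in\partial H(p)$, then $\varepsilon_i\le2\omega_iD\|w\|$.

*Proof.* Fix $s\in(0,1)$. For each $i$ with $\omega_i>s$, choose $y_i\in S_{i-1}$ at distance more than $sD$ from $S_{i+1}$. If $i'\ge i+2$, then $y_{i'}\in S_{i+1}$. The chosen points whose indices have a given parity are therefore $sD$-separated. Comparing volumes, we get

$$\#\{i:\omega_i>s\}\le2(1+1/s)^d\le2(2/s)^d.$$

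Integrating against $(d+1)s^d\,ds$ over $(0,1)$ proves the first claim. For the second, let $y$ be the projection of $p$ on $S_{i+1}$. Then $\varepsilon_i/2\le h(p)-h(y)\le\|w\|\,\omega_iD$. ∎

Fix $\delta>0$, and let $l_\delta$ be the least positive integer with $392\cdot2^{-l_\delta}\le\delta/2$. For $j\ge l_\delta$, consider the event

$$E_j(\delta)=\{U_j>\delta,\ \Lambda_j<j\}.$$

On this event, apply (13) with $l=\max\{l_\delta,\Lambda_j+1\}$. Since $l\le l_\delta+\Lambda_j$, we obtain

$$h(p_l)>\delta\varepsilon_j/2,\qquad D\|g_l\|\le64\cdot2^{l_\delta}\,8^{\Lambda_j}\varepsilon_j.$$

Let $i$ be the integer with $\varepsilon_i<h(p_l)\le\varepsilon_{i-1}$. The last display and lemma 5 imply

$$\delta/4<2^{j-i}\le128\cdot2^{l_\delta}\,\omega_i\,8^{\Lambda_j}.$$

Take a union bound over $i$, and apply Markov's inequality to $8^{(d+1)\Lambda_j}$. Summing over $j$ first, we find

$$\sum_{j\ge l_\delta}\mathbb P(E_j(\delta))\le C_d\,2^{(d+1)l_\delta}\sum_{i\in\mathbb Z}\omega_i^{d+1}\sum_{j:\,2^{j-i}>\delta/4}2^{-(d+1)(j-i)}\le C_d\Big(\frac{2^{l_\delta}}\delta\Big)^{d+1}. \tag{14}$$

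Put $U_j'=U_j\mathbf 1_{\{\Lambda_j<j\}}$. By (14) and the Borel–Cantelli lemma, $U'_j\to0$ a.s. For $\delta\ge392$ we have $l_\delta=1$, so $\mathbb P(\sup_jU'_j>\delta)\le C_d\delta^{-d-1}$. Hence $\mathbb E\sup_jU_j'\le C_d$.

The remaining terms of (11) are summable:

$$\mathbb E\sum_{j\ge1}\big(W_j+U_j\mathbf 1_{\{\Lambda_j=j\}}\big)\le\sum_{j\ge1}\big(2^{-j}+200\cdot8^j2^{-j^2}\big)\le C.$$

Therefore $h(X_j)/\varepsilon_j\to0$ a.s., and $\mathbb E\sup_{j\ge0}h(X_j)/\varepsilon_j\le C_d$. With (9), this proves (ii) and the a.s. part of (iii). Dominated convergence gives the $L^1$ part. ∎

*Remark (unknown $L$ and $\sigma$).* The a.s. limit in (iii) holds even if the algorithm is run with arbitrary guesses $L\ge0$ and $\sigma>0$. Indeed, all queries lie within distance $D$ of $B$, where $F$ is Lipschitz. On that set, assumptions 2–3 hold with the guessed $L$ and some $\sigma'\ge\sigma$. By (6), the term $6\sigma\rho/\sqrt m$ is multiplied by at most $(\sigma'/\sigma)^2$. The factor $l$ in (4) then restores (7) and (8) for all $l\ge l_0:=\lceil(\sigma'/\sigma)^4\rceil$. The proof above applies to $j>l_0$, with $\max\{\Lambda_j,l_0\}$ in place of $\Lambda_j$.

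### 3.4. Proof of theorem 2

By (8), the probability that some Vote of step 1 fails during block $b$ is at most $2^b2^{-4k^2}$. This is summable in $b$. Almost surely, all these calls succeed in every sufficiently late block. Consider such a block, late enough that $k\le\frac1{16}\sqrt{\eta2^b/d}$.

*Number of cuts.* Suppose that a cut is made at $c=c_j$, and let $q=P_{j,2k}(c)$. Since $c-q$ is a positive multiple of a subgradient at $q$, we have $\langle c-q,\,q-x_\star\rangle\ge0$. Let $x$ belong to

$$B'=x_\star+16^{-k}(B-x_\star)\subset B,$$

so that $\|x-x_\star\|\le\rho_{2k}$. Put $w=c-\hat q$. Then $3\rho_k<\|w\|\le D$ and $\|\hat q-q\|\le3\rho_{2k}$. Using $D\rho_{2k}=\rho_k^2$, we get

$$\begin{aligned}\langle w,c-x\rangle&=\|w\|^2+\langle w,\hat q-q\rangle+\langle w,x_\star-x\rangle+\langle q-\hat q,q-x_\star\rangle+\langle c-q,q-x_\star\rangle\\&\ge9\rho_k^2-7D\rho_{2k}>0.\end{aligned}$$

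So $K$ contains $B'$ throughout the block. Grünbaum's theorem [16] states that a half-space whose boundary passes through the center of gravity of a convex body contains between $1/e$ and $1-1/e$ of its volume. Since $\operatorname{vol}B'=16^{-kd}\operatorname{vol}B$, the block has at most $7kd$ cuts.

*Quiet epochs.* Call $j$ *quiet* if the epochs $j,\dots,j+7k$ belong to the same block and make no cut. The number of other epochs in the block is at most

$$7k+(7k+1)\,7kd\le64k^2d\le\eta2^b/4.$$

Summing over the blocks, the epochs that are not quiet have upper density at most $\eta/2$ in $\mathbb N$. The same is a.s. true of the epochs with $\Lambda_j>0$, by (12) and the strong law for bounded martingale differences. By (10), each interval $[n_j,n_{j+1})$ contributes $\log4+o(1)$ to the harmonic sum. The times $n$ attached to these two kinds of epochs thus have upper logarithmic density at most $\eta$.

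*Error at the remaining epochs.* Let $j$ be quiet with $\Lambda_j=0$. Put $c=c_j=c_{j+7k}$ and $y=P_{j+7k,2k}(c)$. Epoch $j+7k$ makes no cut, and $\mu_{j+7k,2k}=2^{-k}\varepsilon_j/D^2$. Hence

$$\|c-y\|\le3\rho_k+3\rho_{2k}\le\rho_{k-1},\qquad h(y)\le\tfrac12\mu_{j+7k,2k}\|x_\star-c\|^2\le2^{-k}\varepsilon_j.$$

The distance $\|c-\operatorname{prox}_{H/\mu}(c)\|$ is nonincreasing in $\mu$. Thus $\|c-P_{j,l}(c)\|\le\rho_{k-1}\le\rho_l$ for $1\le l\le k-1$. Since all stages succeed, induction gives $\|\hat p_l-c\|\le4\rho_l$ and $z_l=c$ for these $l$. Testing the definition of $V_k$ at $y$, we obtain

$$h(p_k)\le V_k\le h(y)+\tfrac12\mu_{j,k}\rho_{k-1}^2\le9\cdot2^{-k}\varepsilon_j.$$

By (13), $U_j\le401\cdot2^{-k}$. By (11) and Borel–Cantelli, a.s. $W_j\le2^{-j/2}\le2^{-k}$ for large $j$. So $h(X_j)\le402\cdot2^{-k}\varepsilon_j$.

Finally, let $n_j\le n<n_{j+1}$. By (10), $\varepsilon_j=\mathcal O(n^{-1/2})$ and $j=\log n/\log4+\mathcal O(1)$. Since $2^b>j/2$,

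$$k\log2\ge\frac{\log2}{16\sqrt{2\log4}}\sqrt{\frac{\eta\log n}d}-\mathcal O(1).$$

The numerical factor exceeds $0.026>1/40$, so (5) holds for all large such $n$. ∎

## 4. SHARPNESS OF THE RATES

The results of this section concern all randomized algorithms, with queries anywhere in $\mathsf X$. The algorithm may know $L$, $\sigma$, $D$ and $G$.

### 4.1. Finite dimension

Fix $d\ge1$ and $L,\sigma,D>0$. Let $\mathcal P$ be the class of problems in which $F$ is convex, $\nabla F$ is $L$-Lipschitz, $G$ is the indicator of $B$, and

$$g(\xi,x)=\nabla F(x)+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2I/d).$$

This oracle is the gradient of the convex function $F+\langle\xi,\cdot\rangle$, so these problems also satisfy the assumptions of [1].

**Theorem 6.** Consider any algorithm.

(i) For each $\eta\in(0,1/2]$, there is a problem in $\mathcal P$ on which, almost surely,

$$h(x_n)\ge\frac1{\sqrt n}\exp\Big(-5\sqrt{\frac{\eta\log n}d}\Big) \tag{15}$$

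for all $n$ in a set of lower logarithmic density at least $\eta$.

(ii) For each positive sequence $\delta_n\to0$, there is a problem in $\mathcal P$ on which $\limsup_n\sqrt n\,h(x_n)/\delta_n=\infty$ a.s.

By (i), the exponent in (5) has the right order jointly in $n$, $d$ and $\eta$. We do not determine the best numerical constant. By (ii), no fixed sequence can replace the $o(1/\sqrt n)$ of theorem 1.

*Proof.* Take $x_0=0$. Let $1\le m_1<m_2<\cdots$ be real numbers, to be chosen below, and let $\theta_1,\theta_2,\dots$ be independent fair bits. For $t\le0$, let $I_t$ be the interval of length $D/\sqrt d$ centered at $0$. For $t\ge1$, let $I_t$ be the closed left third of $I_{t-d}$ if $\theta_t=0$, and its closed right third if $\theta_t=1$. Write $x[t]$ for the coordinate of $x$ whose index is $t$ modulo $d$. Define

$$F(x)=\sum_{t\ge1}\frac{a_t}2\operatorname{dist}(x[t],I_t)^2,\qquad a_t=\frac L{2t^3\sqrt{m_t}}.$$

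We have $\sum_{s\ge t}a_s\le Lt^{-2}m_t^{-1/2}$. In particular, $F$ is convex with an $L$-Lipschitz gradient. It vanishes at a point of $B$, so $h\ge F$.

Flipping $\theta_t$ affects only the terms $s\ge t$. It changes $\nabla F$ by at most $DLt^{-2}m_t^{-1/2}$, uniformly on $\mathsf X$. By the chain rule, the two laws of the seed and the first $\lfloor m_t\rfloor$ answers are at Kullback–Leibler divergence at most $dD^2L^2/(2\sigma^2t^4)$. By Pinsker's inequality, their total variation distance is $\mathcal O(t^{-2})$, uniformly in the other bits.

Let $\mathscr G_t$ be generated by the seed, by $\theta_1,\dots,\theta_{t-1}$, and by these answers. Put $\pi_t=\mathbb P(\theta_t=1\mid\mathscr G_t)$. The quantity $\mathbb E|2\pi_t-1|$ is the total variation distance between the laws of these data given $\theta_t=0$ and given $\theta_t=1$. It is therefore $\mathcal O(t^{-2})$, and $\pi_t\to1/2$ a.s.

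For $n\le m_t$, say that $x_n$ *guesses* $\theta_t=1$ if $x_n[t]$ exceeds the midpoint of $I_{t-d}$, and $\theta_t=0$ otherwise. This guess is $\mathscr G_t$-measurable. Given $\mathscr G_t$, it is wrong with probability at least $\min(\pi_t,1-\pi_t)$. A wrong guess implies $\operatorname{dist}(x_n[t],I_t)\ge|I_t|/2$, where $|I_t|=3^{-\lceil t/d\rceil}D/\sqrt d$. In that case,

$$h(x_n)\ge c_0\,t^{-3}\,9^{-t/d}\,m_t^{-1/2},\qquad c_0=\frac{LD^2}{144\,d}. \tag{16}$$

For (i), take $m_t=\exp(t^2/(\eta d))$ and

$$A_t=\{n:\ m_te^{-(4t-2)/d}<n\le m_t\}.$$

Since $\eta\le1/2$, we have $A_t\subset(m_{t-1},m_t]$. For $n\in A_t$, it follows that $t\le1+\sqrt{\eta d\log n}$ and $m_t^{-1/2}\ge n^{-1/2}e^{-2t/d}$. As $2+\log9<5$, inequality (16) implies (15) when $t$ is large.

Let $Q_t$ be the sum of $1/n$ over those $n\in A_t$ for which $x_n$ guesses $\theta_t$ wrongly. It is $\mathscr G_{t+1}$-measurable. Since $\sum_{n\in A_t}1/n\sim4t/d$, we have $Q_t=\mathcal O(t)$ and, almost surely,

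$$\mathbb E[Q_t\mid\mathscr G_t]\ge(1-o(1))\,2t/d.$$

The martingale $\sum_tt^{-2}(Q_t-\mathbb E[Q_t\mid\mathscr G_t])$ is bounded in $L^2$, so it converges a.s. Kronecker's lemma then gives

$$\sum_{t\le T}Q_t\ge(1-o(1))\,T^2/d=(1-o(1))\,\eta\log m_T\quad\text{a.s.}$$

As $\log m_{T+1}\sim\log m_T$, the density claim holds a.s. under the joint law of the bits and the trajectory. By Fubini's theorem, it holds a.s. for some fixed sequence of bits.

For (ii), choose increasing integers $m_t$ with $\delta_{m_t}\le t^{-4}9^{-t}$. By the conditional Borel–Cantelli lemma, a.s. $x_{m_t}$ guesses $\theta_t$ wrongly for infinitely many $t$. For these $t$, (16) gives $\sqrt{m_t}\,h(x_{m_t})/\delta_{m_t}\ge c_0t$. Fubini's theorem again provides a fixed problem. ∎

### 4.2. Infinite dimension

In a Hilbert space, the a.s. rate $\mathcal O(\sqrt{\log\log(n)/n})$ is attainable. Skip step 1, take $c_j=x_0$, and use $\eta=(j+1)^{-2}$ during epoch $j$. Then $\Lambda_j=0$ eventually, so $h(X_j)=\mathcal O(2^{-j})$ a.s. by lemma 4 and (11), while $n_j=\mathcal O(4^j\log j)$. No faster sequence is a valid rate.

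**Theorem 7.** Let $\mathsf X=\ell^2$. For any algorithm and any positive sequence $\delta_n\to0$, there is a problem satisfying assumptions 1–3, with $D=4$, $\sigma=2$ and a $1$-Lipschitz gradient $\nabla F$, on which

$$\limsup_n\ \frac{h(x_n)}{\delta_n\sqrt{\log\log(n)/n}}=\infty\quad\text{a.s.}$$

The proof is in appendix 5.2. Its oracle has noise that depends on the query. We do not know whether the conclusion persists when $g(\xi,\cdot)$ must be the gradient of a convex function.

## 5. APPENDIX

### 5.1. Proof of lemma 3

We use the Lyapunov function of [18, 1]. Put $\zeta=g(\xi_{t+1},v_t)-F'(v_t)$ and $\Delta=u_{t+1}-v_t$. For $u\in\operatorname{dom}\tilde G$, the optimality condition of (2) gives

$$\tilde G(u_{t+1})\le\tilde G(u)-\langle F'(v_t)+\zeta,\,u_{t+1}-u\rangle+\frac{\|u-v_t\|^2-\|u-u_{t+1}\|^2-\|\Delta\|^2}{2\gamma}.$$

Assumption 3 and convexity give

$$F(u_{t+1})\le F(u)+\langle F'(v_t),\,u_{t+1}-u\rangle+\tfrac L2\|\Delta\|^2+\sigma\|\Delta\|.$$

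Add these inequalities. Using $L\le1/(2\gamma)$ and $(\sigma+\|\zeta\|)\|\Delta\|-\|\Delta\|^2/(4\gamma)\le\gamma(\sigma+\|\zeta\|)^2$, we get

$$\Phi(u_{t+1})\le\Phi(u)+\langle\zeta,u-v_t\rangle+\frac{\|u-v_t\|^2-\|u-u_{t+1}\|^2}{2\gamma}+\gamma(\sigma+\|\zeta\|)^2. \tag{17}$$

Let $\lambda_t=(t+2)/2$ and $w_t=\lambda_tv_t-(\lambda_t-1)u_t$. Choose $u=(1-1/\lambda_t)u_t+p/\lambda_t$. By (3),

$$\lambda_t(v_t-u)=w_t-p,\qquad\lambda_t(u_{t+1}-u)=w_{t+1}-p.$$

The term $\langle\zeta,u-v_t\rangle$ is conditionally centered, and $\mathbb E(\sigma+\|\zeta\|)^2\le4\sigma^2$. Write $e_t=\mathbb E\,\Phi(u_t)-\Phi(p)$. Multiplying (17) by $\lambda_t^2$ and using the convexity of $\Phi$, we obtain

$$\lambda_t^2e_{t+1}+\frac{\mathbb E\|w_{t+1}-p\|^2}{2\gamma}\le\lambda_t(\lambda_t-1)e_t+\frac{\mathbb E\|w_t-p\|^2}{2\gamma}+4\gamma\sigma^2\lambda_t^2.$$

For $t=0$ the term in $e_0$ is absent, and all expectations are finite by induction. For $t\ge1$ we have $\lambda_t(\lambda_t-1)\le\lambda_{t-1}^2$. Summing over $t<m$ gives

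$$\lambda_{m-1}^2e_m\le\frac{\rho^2}{2\gamma}+4\gamma\sigma^2m\lambda_{m-1}^2,$$

which implies (6). The last claim follows from $1/\gamma\le2L+\sigma m^{3/2}/\rho$ and $\gamma\le\rho/(\sigma m^{3/2})$. ∎

### 5.2. Proof of theorem 7

*The functions.* For $t\ge2$, put

$$m_t=2^{t^2},\qquad\tau_t=2^{-t},\qquad b_t=\tfrac14\sqrt{\log(t)/m_t},\qquad\alpha_t=2^{-t-(t-1)^2}.$$

For $k\ge1$, choose integers $J_k\ge k+3$ such that $J_{k+1}\ge2J_k$ and $\delta_n\le4^{-k}$ for all $n\ge m_{J_k}$. *Group* $k$ is the set $\{J_k,\dots,2J_k-1\}$. A *configuration* marks at most one index in each group. Set $s_t=2^{-k}$ if $t$ is the marked index of group $k$, and $s_t=\tau_t$ for every other $t$.

Let $\varphi_t$ be the convex function with minimum $0$ whose derivative is $-b_t$ on $(-\infty,s_t]$, is $b_t$ on $[s_t+\tau_t,\infty)$, and is affine in between. For distinct canonical basis vectors $e_t$, chosen below, let

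$$F(x)=\sum_{t\ge2}\varphi_t(\langle e_t,x\rangle).$$

Since $2b_t/\tau_t\le1$, the gradient of $F$ is $1$-Lipschitz. The function vanishes at $\sum_t(s_t+\tau_t/2)e_t$, which has norm less than $2$. Let $G$ be the indicator of the ball of radius $2$ centered at $0$.

*The oracle.* Say that $x$ *touches* $t$ if $\langle e_t,x\rangle>\tau_t$, and let $t(x)$ be the largest touched index. With independent variables $\zeta\sim\mathcal N(0,1)$ and $\beta_t\sim\mathrm{Bernoulli}(\alpha_t)$, set

$$g(\xi,x)=\nabla F(x)+\sum_{t\ge2}b_t\Big(1-\frac{\beta_t}{\alpha_t}\Big)e_t+\zeta e_{t(x)}.$$

The last term is omitted if no largest touched index exists. The oracle is unbiased, with variance at most $1+\sum_tb_t^2/\alpha_t\le2$. If $t$ is not touched and $\beta_t=0$, its component along $e_t$ is zero.

*Truncation.* The $t$-truncated oracle is obtained by deleting all indices above $t$ from these definitions. It depends only on $e_2,\dots,e_t$ and on the marks up to $t$, for which there are finitely many possibilities.

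The coordinates of any query tend to zero. We can thus choose the vectors $e_s$ inductively with the following property. For every $t<s$ and every configuration, the first $m_t$ queries made to the $t$-truncated oracle touch $s$ with probability at most $2^{-s}$.

Run the algorithm on the full and truncated oracles with the same randomness. The first $m_t$ answers agree unless, during these calls, some $s>t$ is touched or has $\beta_s=1$. This has probability at most

$$\sum_{s>t}(2^{-s}+m_t\alpha_s)\le2^{1-t}. \tag{18}$$

*Locating a mark.* Fix $k$ and the marks of the other groups. Let $\mathbb P^0$ be the law of the trajectory when group $k$ has no mark, and $\mathbb P^t$ its law when the mark is $t$. Say that there is an *alarm* at an index $t$ of group $k$ if $\langle e_t,x_{m_t}\rangle>2^{-k-1}$. Let $E_t$ be the event that $t$ is the first alarm of the group. These events are disjoint, and $E_t$ is determined by the seed and the first $m_t$ answers.

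The $t$-truncated oracles of the two configurations differ only at queries that touch $t$. There, their means differ by at most $2b_t$ along $e_t$, and this coordinate carries the unit Gaussian noise. Even if the $\beta$'s are disclosed, the likelihood ratio of $m_t$ calls therefore has second moment at most $\exp(4b_t^2m_t)=t^{1/4}$ under the unmarked law. The Cauchy–Schwarz inequality and (18) give

$$\mathbb P^t(E_t)\le2^{1-t}+t^{1/8}\big(\mathbb P^0(E_t)+2^{1-t}\big)^{1/2}.$$

Since $\sum_t\mathbb P^0(E_t)\le1$, the average of $\mathbb P^t(E_t)$ over group $k$ is $\mathcal O(J_k^{-3/8})$. This is summable in $k$.

Now draw one mark in each group, uniformly and independently. By Borel–Cantelli, a.s. every sufficiently late group contains an index $t$ that is either unmarked with an alarm, or marked without one. Since $2\tau_t\le2^{-k-2}$, in both cases

$$h(x_{m_t})\ge2^{-k-2}b_t\ge\frac{2^k}{16\sqrt2}\,\delta_{m_t}\sqrt{\frac{\log\log m_t}{m_t}}.$$

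Fubini's theorem provides a fixed configuration for which this holds a.s. for all large $k$. ∎
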